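# The Exact Price of Confidence in Strongly Convex Online Optimization with Noisy Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest regret that can be guaranteed with probability $1-\delta$ in online convex optimization with $\alpha$-strongly convex losses, gradient bound $G$, and Gaussian gradient noise of level $\sigma$ in dimension $d$. With $z_\delta=\Phi^{-1}(1-\delta)$, this minimax quantile is
$$\frac1{2\alpha}\Big(\sqrt{(G^2+d\sigma^2)\log T}+\sigma z_\delta+o(1+|z_\delta|)\Big)^2 .$$
The formula holds from constant $\delta$ down to $\delta$ exponentially small in $T$. When $\delta\to0$, it also holds for the whole class of sub-Gaussian noise. A single algorithm attains it at every confidence level without knowing $\delta$, $\sigma$, $G$ or $\alpha$. The lower bound applies even to learners that know all four. Both proofs rest on one correspondence: unlucky noise acts as a loss of curvature.

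## 1 Introduction

In online convex optimization (OCO) with $\alpha$-strongly convex losses, online gradient descent (OGD) with step size $1/(\alpha t)$ has regret at most $\frac{G^2}{2\alpha}(1+\log T)$ [2]. With exact gradients, even the leading constant is known to be optimal [3, 4]. With noisy gradients the regret is random, and one wants to control its upper quantiles.

Zhang, Zhang and Mo [1] call the growth of these quantiles in $\delta$ the *confidence cost*. They bound it for OGD by a deviation term $\sigma D\sqrt{2T\log(1/\delta)}$, where $D$ is the diameter of the domain. They stress two features of this term: it does not involve $G$, and it grows as the square root of $\log(1/\delta)$.

An upper bound for one algorithm cannot tell us whether either feature belongs to the problem. Neither can the known logarithmic high-probability bounds, which lose constant factors. Unless $\delta$ is polynomially small in $T$, a constant factor on $\log T$ hides the entire dependence on $\delta$. We therefore ask:

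> What is the best possible *distribution* of regret under noisy gradients, and can one algorithm attain all of its quantiles at once?

To the precision stated in the abstract, the answer is the distribution of
$$\frac1{2\alpha}\Big(\sqrt{(G^2+d\sigma^2)\log T}+\sigma Z\Big)^2,\qquad Z\sim\mathcal N(0,1),$$
and one algorithm does attain it. Our contributions are as follows.

- We give an algorithm that meets this law at every confidence level. It takes only the domain and the horizon as input (Theorem 1).
- We prove a matching lower bound for all learners. It is sharp in the second-order term at fixed $\delta$, and in the leading constant of the confidence cost as $\delta\to0$ (Theorem 2).
- We show that OGD with step size $1/(\alpha t)$ suffers regret of order $\sqrt T$ with constant probability. The bound of [1] therefore has the right order in $T$ for its algorithm (Theorem 3).

Neither feature above holds for the optimal confidence cost in general. At fixed $\delta$ the cost is proportional to $\sigma\sqrt{G^2+d\sigma^2}$, so it involves $G$. For $\log(1/\delta)\gg\log T$ it is linear in $\log(1/\delta)$.

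## 2 Related Work

### 2.1 Exact constants and high-probability regret

Exact minimax values for noiseless quadratic and strongly convex games were obtained by Takimoto and Warmuth [3] and Abernethy et al. [4]. Meunier and Hendrickx [5] recently obtained them for projected span methods.

Kakade and Tewari [6] used curvature to absorb a martingale term. Their excess-risk bound already has the shape $\mathrm{Reg}+C\sqrt{\mathrm{Reg}\cdot\log(1/\delta)}+C\log(1/\delta)$. Related arguments give fast high-probability rates for multi-point bandits [7, 10], stochastic gradient descent [8], and stochastic OCO with unbounded gradients [9]. These results are not sharp in their constants. We know of no earlier determination of the minimax regret quantile in our setting, to first order at polynomially small $\delta$ or to second order at fixed $\delta$.

### 2.2 Minimax quantiles and large deviations

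Ma, Verchand and Samworth [11] determine minimax quantiles in several estimation problems up to universal constants. Bajovic et al. [13] study large deviations of stochastic gradient descent. Azizan and Hassibi [14] study its risk-sensitive optimality.

The closest sharp result is that of van Parys [12]. He finds the optimal failure exponent for reaching a fixed accuracy on one convex function, using a change of measure that masks the gradient completely. Our proof for very small $\delta$ uses the same idea. In the intermediate range we mask only a fraction of the curvature, and must then bound sharply what the learner can still infer. For that step we adapt the coding arguments of Rissanen [15] and Barron [16]. Our fixed-$\delta$ result is an analogue for regret of dispersion theorems in information theory [17].

### 2.3 Adaptation to curvature

Aggregating experts that run on quadratic surrogates centered at the master's decision is the design of MetaGrad [18] and Maler [19]. Our weight update is a variant of Bernstein online aggregation [20]. We use this design to adapt to the confidence level, which requires keeping its total overhead below $\sqrt{\log T}$ under unbounded noise.

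## 3 Problem Setup

### 3.1 The Protocol

Fix $d\ge1$ and $\alpha,G,D,\sigma>0$. Let $\mathcal K\subset\mathbb R^d$ be compact and convex, with diameter at most $D$. In round $t\le T$, a possibly randomized learner chooses $x_t\in\mathcal K$ and observes only
$$g_t=\nabla f_t(x_t)+\xi_t .$$
This is the setting called full information in [1]. The filtration $\mathcal F_t$ is generated by the learner's random seed and the first $t$ observations. The regret is
$$R_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(x^\star)\big),\qquad x^\star=\arg\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).$$

### 3.2 Assumptions

**Assumption 1 (Losses).** The functions $f_1,\dots,f_T$ are fixed before play, differentiable, and $\alpha$-strongly convex on $\mathcal K$.

**Assumption 2 (Gradients).** One of the following holds for all $t$ and all $x\in\mathcal K$.

- *Lipschitz model:* $\|\nabla f_t(x)\|\le G$.
- *Regularized model:* $\|\nabla f_t(x)-\alpha x\|\le G$, and $0$ is an interior point of $\mathcal K$.

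The first model is that of [1]. The second describes a $G$-Lipschitz convex loss plus $\frac\alpha2\|x\|^2$. All our results hold in both.

**Assumption 3 (Noise).** For all $a\in\mathbb R^d$, $\ \mathbb E[e^{\langle a,\xi_t\rangle}\mid\mathcal F_{t-1}]\le e^{\sigma^2\|a\|^2/2}$.

*Gaussian noise* means the special case in which the $\xi_t$ are independent $\mathcal N(0,\sigma^2I_d)$ vectors.

### 3.3 Performance Metrics

Let $\mathcal Q_T(\delta;\mathcal K)$ be the infimum of all $q$ for which some learner has $\mathbb P(R_T>q)\le\delta$ in every admissible environment on $\mathcal K$. The learner may depend on $\delta$, $\mathcal K$ and all parameters.

In the regularized model we fix any admissible domain and put $\mathcal Q_T(\delta)=\mathcal Q_T(\delta;\mathcal K)$. In the Lipschitz model we put $\mathcal Q_T(\delta)=\sup_{\mathcal K}\mathcal Q_T(\delta;\mathcal K)$, over domains of diameter at most $D$.

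Throughout, $\Phi$ is the standard normal distribution function, and
$$\ell=\log T,\qquad L=\log\frac1\delta,\qquad V=G^2+d\sigma^2,\qquad \Psi_T(z)=\frac{(\sqrt{V\ell}+\sigma z)^2}{2\alpha}.$$
Constants $C,c>0$ may change between occurrences. They, and the meaning of "large $T$", depend only on $d,\alpha,G,D,\sigma$ unless stated otherwise. In lower bounds for the regularized model they may also depend on $\mathcal K$.

## 4 Main Results

Each theorem is followed by a short proof sketch. Complete proofs are in Appendices A–E.

### 4.1 One Algorithm for All Confidence Levels

**Algorithm 1.** Let $T\ge3$, and set
$$n=\ell^{1/3},\qquad \eta=\ell^{-1/3},\qquad \kappa=\ell^{-1/4},\qquad \mathcal M=\{j/\ell:\ j=1,\dots,\lceil\ell^2\rceil\}.$$
Choose $x_1\in\mathcal K$. For each trial curvature $\nu\in\mathcal M$, set $\theta_0^\nu=x_1$ and $w_1^\nu=1$. In round $t$:

1. Put $x_t^\nu=\Pi_{\mathcal K}(\theta_{t-1}^\nu)$ and play $x_t=\sum_\nu w_t^\nu x_t^\nu\big/\sum_\nu w_t^\nu$.
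2. Observe $g_t$ and put $\rho_t^\nu=\langle g_t,x_t-x_t^\nu\rangle-\kappa\|x_t-x_t^\nu\|^2$.
3. Update
$$\theta_t^\nu=\theta_{t-1}^\nu+\frac{x_t-g_t/\nu-\theta_{t-1}^\nu}{n+t},\qquad w_{t+1}^\nu=w_t^\nu\exp\Big(\eta\rho_t^\nu-\tfrac12\eta^2(\rho_t^\nu)^2\Big).$$

Each round uses one gradient and $O(\log^2T)$ projections.

**Theorem 1 (Upper Bound).** *Under Assumptions 1–3 and for large $T$, Algorithm 1 satisfies the following.*

*(a) For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$R_T\le\Psi_T(\sqrt{2L})+C\ell^{1/3}\log\ell+C\ell^{-1/6}L .$$

*(b) Under Gaussian noise, for every $z\in\mathbb R$,*
$$\mathbb P\big(R_T>\Psi_T(z)\big)\le1-\Phi(z)+C\ell^{-1/6}\log\ell .$$

**Proof sketch** (see Appendix B). Put $S_T=\sum_t\|x_t-x^\star\|^2$ and $M_T=\sum_t\langle\xi_t,x^\star-x_t\rangle$. Up to lower-order terms, competing with the expert of curvature $\mu$ gives
$$R_T\le\frac{V\ell}{2\mu}-\frac{\alpha-\mu}2S_T+M_T .$$
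For $\mu<\alpha$, the unused curvature absorbs $M_T$ at a price of $\sigma^2L/(\alpha-\mu)$. Minimizing over $\mu$ gives $\Psi_T(\sqrt{2L})$. Thus each confidence level selects its own curvature, and only the analysis needs to know which.

For (b) we use curvatures on both sides of $\alpha$. Together they show that the regret can be near its worst value only if $S_T\approx V\ell/\alpha^2$, and this fixes the variance of $M_T$.

### 4.2 A Matching Lower Bound

**Theorem 2 (Lower Bound).** *Let the noise be Gaussian and let $T$ be large. In each case below, for every learner there is a deterministic admissible sequence of quadratic losses with the stated property. In the Lipschitz model the domain is a cube that does not depend on the learner.*

*(a) For fixed $z\in\mathbb R$, with $o(1)$ uniform over learners,*
$$\mathbb P\big(R_T>\Psi_T(z)\big)\ge1-\Phi(z)-o(1).$$

*(b) For fixed $A>0$ and $5\le L\le A\ell$, with $C$ and the threshold on $T$ depending also on $A$,*
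$$\mathbb P\big(R_T\ge\Psi_T(\sqrt{2L})-C\sqrt\ell\,\big)>\delta .$$

*(c) For $\ell\le L\le cT$,*
$$\mathbb P\big(R_T\ge\sigma^2L/\alpha-C\sqrt L\,\big)>\delta .$$

**Proof sketch** (see Appendix C). Take $\alpha=1$. The adversary must contribute variance $G^2$ with bounded gradients, which suggests coin flips. However, the likelihood of a coin plus Gaussian noise generally reveals more about its mean than its variance suggests. We remove this surplus by biasing the coin and shifting it at the same time. The noisy observation then forms a natural exponential family, whose Fisher information about the mean is exactly the reciprocal of its variance.

Next we give the noise the drift $(1-\mu)(u-x_t)$, where $u$ is the hidden optimum. The learner now sees a problem of curvature $\mu$, and a coding argument forces $\sum_t\|x_t-u\|^2$ to be at least about $V\ell/\mu^2$. The regret is still charged at curvature $1$. Once the drift is suitably stopped, its likelihood cost is about $(1-\mu)^2V\ell/(2\sigma^2\mu^2)$. Setting this equal to $L$ gives $\Psi_T(\sqrt{2L})$, at the same $\mu$ as in the upper bound.

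### 4.3 The Classical Step Size

**Theorem 3 (Failure of the Classical Step Size).** *Let $d=1$, $r=\min\{G/(3\alpha),D/4\}$ and $\mathcal K=[-2r,2r]$, and let the noise be Gaussian. For large even $T$, there is an admissible loss sequence on which projected OGD with step size $1/(\alpha t)$ satisfies*
$$\mathbb P\big(R_T\ge\sigma r\sqrt T/3\big)\ge0.15 .$$

**Proof sketch** (see Appendix D). This step size spends all the curvature on telescoping. If the minimizer of the losses switches once, $M_T$ has variance of order $T$, and nothing is left to absorb it.

### 4.4 Corollaries

**Corollary 1 (The Minimax Regret Quantile).** *Let $\delta=\delta_T$ satisfy $\limsup\delta_T<1$ and $L\le cT$. Under Gaussian noise,*
$$\sqrt{2\alpha\,\mathcal Q_T(\delta)}=\sqrt{(G^2+d\sigma^2)\log T}+\sigma z_\delta+o(1+|z_\delta|).$$
*If $\delta_T\to0$, the same holds when the noise ranges over all laws allowed by Assumption 3. Algorithm 1 attains this value in both cases.*

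In particular, the confidence cost passes through the following regimes.

| Confidence level | Minimax quantile $\mathcal Q_T(\delta)$ |
|---|---|
| $\delta$ fixed | $\dfrac{V\ell}{2\alpha}+(z_\delta+o(1))\dfrac{\sigma\sqrt{V\ell}}\alpha$ |
| $1\ll L\ll\ell$ | $\dfrac{V\ell}{2\alpha}+(1+o(1))\dfrac{\sigma\sqrt{2V\ell L}}\alpha$ |
| $\delta=T^{-\gamma}$ | $(1+o(1))\dfrac{(\sqrt V+\sigma\sqrt{2\gamma})^2}{2\alpha}\,\ell$ |
| $\ell\ll L\le cT$ | $(1+o(1))\dfrac{\sigma^2L}\alpha$ |

The last row bears on the comparison of feedback models in [1]. A lower bound linear in $\log(1/\delta)$ already holds with gradient feedback, so such a bound does not by itself set bandit feedback apart. This is consistent with the upper bound in [1], since $L=O(\sqrt{TL})$ in this range.

## 5 Conclusion

One formula describes the optimal regret quantile from the central limit regime to exponentially small failure probabilities. To the precision of that formula, not knowing the confidence level costs nothing.

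The results are asymptotic in fixed dimension. The relative errors decay only as powers of $\log T$, so we make no claim about practical horizons and report no experiments. Two cases remain open. For fixed $\delta$ and arbitrary sub-Gaussian noise, we only place the second-order coefficient between $z_\delta$ and $\sqrt{2L}$. For the Lipschitz model on one prescribed domain, our upper bound applies, but the exact constant may depend on the shape of the domain.

## Appendix A. Auxiliary Lemmas

The three tools in this appendix are standard. Sums over $t$ run from $1$ to $T$ unless indicated otherwise.

**Lemma 1 (Linear terms).** *Let $\varepsilon_t$ be conditionally $s$-sub-Gaussian vectors and let $a_t$ be predictable. For $\gamma,h>0$, with probability at least $1-e^{-h}$,*
$$\sum_t\langle a_t,\varepsilon_t\rangle\le\frac\gamma2\sum_t\|a_t\|^2+\frac{s^2h}\gamma .$$

*Proof.* Apply Markov's inequality to the supermartingale
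$$\exp\Big(\frac\gamma{s^2}\sum_{j\le t}\langle a_j,\varepsilon_j\rangle-\frac{\gamma^2}{2s^2}\sum_{j\le t}\|a_j\|^2\Big).\qquad\square$$

**Lemma 2 (Weighted squares).** *Under Assumption 3, let $q_t$ and $\tau_t$ be predictable, with $\|q_t\|\le B$ and $0\le\tau_t\le\bar\tau$. There is $C=C(B,d,\sigma)$ such that, with probability at least $1-e^{-h}$,*
$$\sum_t\tau_t\|q_t+\xi_t\|^2\le\sum_t\tau_t\big(\|q_t\|^2+d\sigma^2\big)+\frac C{\bar\tau}\sum_t\tau_t^2+C\bar\tau h .$$

*Proof.* Write $\mathbb E_t$ for expectation given $\mathcal F_{t-1}$, and let $X_t=\|q_t+\xi_t\|^2$. Assumption 3 gives $\mathbb E_tX_t\le\|q_t\|^2+d\sigma^2$. Integrating Assumption 3 over $a\sim\mathcal N(0,I_d/(2\sigma^2))$ gives $\mathbb E_te^{\|\xi_t\|^2/(4\sigma^2)}\le2^{d/2}$.

Put $s_0=1/(16\sigma^2)$. Since $X_t\le2B^2+2\|\xi_t\|^2$, we get $\mathbb E_t[X_t^2e^{s_0X_t}]\le C$. For $0\le s\le s_0$, the inequality $e^{sX}\le1+sX+\frac12s^2X^2e^{s_0X}$ then yields
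$$\mathbb E_te^{sX_t}\le\exp(s\,\mathbb E_tX_t+Cs^2).$$
Take $s=s_0\tau_t/\bar\tau$ in round $t$ and apply Markov's inequality to the resulting supermartingale. $\square$

**Lemma 3 (Time change).** *Let the noise be Gaussian and let $a_t$ be bounded and predictable. On an extension of the probability space there is a standard Brownian motion $W$ with*
$$\sum_t\langle a_t,\xi_t\rangle=\sigma W\Big(\sum_t\|a_t\|^2\Big).$$

*Proof.* Realize $\xi_t/\sigma$ as the increment of a $d$-dimensional Brownian motion over $[t-1,t]$. Integrate $a_t$ against it on this interval, and a fixed unit vector after time $T$. This gives a continuous martingale $X$ with $X_0=0$, $\langle X\rangle_T=\sum_t\|a_t\|^2$ and $\langle X\rangle_\infty=\infty$. By the Dambis–Dubins–Schwarz theorem [21, Ch. V, Thm. 1.6], $X_s=W(\langle X\rangle_s)$ for a standard Brownian motion $W$. $\square$

## Appendix B. Proof of Theorem 1

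Write $\Delta_t^\nu=\|x_t-x_t^\nu\|^2$, $S_T=\sum_t\|x_t-x^\star\|^2$ and $M_T=\sum_t\langle\xi_t,x^\star-x_t\rangle$. The point $x^\star$ is deterministic by Assumption 1.

### B.1 The Experts

**Lemma 4.** *For every $\nu\in\mathcal M$ and $p\in\mathbb R^d$,*
$$\sum_t\langle g_t,x_t^\nu-x^\star\rangle+\frac\nu2\sum_t\Delta_t^\nu\le\frac\nu2\big(S_T+nD^2+\|x_1-p\|^2\big)+\frac1{2\nu}\sum_t\frac{\|g_t-\nu(x_t-p)\|^2}{n+t-1}.$$

*Proof.* Write $\theta_t=\theta_t^\nu$ and $y_t=x_t-g_t/\nu$. Define
$$F_t(x)=\frac n2\|x-x_1\|^2+\frac12\sum_{j\le t}\|x-y_j\|^2=\frac{n+t}2\|x-\theta_t\|^2+\text{const}.$$
Then $x_t^\nu$ minimizes $F_{t-1}$ on $\mathcal K$, and $\langle\theta_{t-1}-x_t^\nu,x-x_t^\nu\rangle\le0$ for $x\in\mathcal K$. Hence, for $x\in\mathcal K$,
$$F_t(x_t^\nu)-F_t(x)\le(n+t)\Big(\langle\theta_t-\theta_{t-1},x-x_t^\nu\rangle-\tfrac12\|x-x_t^\nu\|^2\Big)\le\frac{\|y_t-\theta_{t-1}\|^2}{2(n+t)}.$$
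We have $F_t(x_t^\nu)=\min_{\mathcal K}F_{t-1}+\frac12\|x_t^\nu-y_t\|^2$ and $\min_{\mathcal K}F_0=0$. Taking $x$ to minimize $F_t$ on $\mathcal K$, summing over $t$, and using $\min_{\mathcal K}F_T\le F_T(x^\star)$ gives
$$\sum_t\big(\|x_t^\nu-y_t\|^2-\|x^\star-y_t\|^2\big)\le nD^2+\sum_t\frac{\|y_t-\theta_{t-1}\|^2}{n+t}.\tag{1}$$

The point $\theta_t$ is a convex combination of $\theta_{t-1}$ and $y_t$. Expanding $\|\theta_t-p\|^2$ gives
$$\frac{\|y_t-\theta_{t-1}\|^2}{n+t}=\frac{\|y_t-p\|^2}{n+t-1}+\|\theta_{t-1}-p\|^2-\frac{n+t}{n+t-1}\|\theta_t-p\|^2 .$$
So the last sum in (1) is at most $\|x_1-p\|^2+\sum_t\|y_t-p\|^2/(n+t-1)$. Multiply (1) by $\nu/2$ and use
$$\tfrac\nu2\|x-y_t\|^2=\langle g_t,x-x_t\rangle+\tfrac\nu2\|x-x_t\|^2+\|g_t\|^2/(2\nu).\qquad\square$$

### B.2 The Aggregation

**Lemma 5.** *For large $T$, each fixed $\nu\in\mathcal M$ and each $h>0$, with probability at least $1-e^{-h}$,*
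$$\sum_t\langle g_t,x_t-x_t^\nu\rangle\le2\kappa\sum_t\Delta_t^\nu+\frac{\log|\mathcal M|}\eta+C\eta h .$$

*Proof.* For all real $s$ we have $e^{s-s^2/2}\le1+s+s^2/2$. For $s\ge0$ this follows from $\log(1+s)\ge s-s^2/2$, and for $s<0$ from $e^s\le1+s+s^2/2$.

Let $Z_t$ be the total weight in round $t$, and let $\bar\Delta_t$ be the weighted average of the $\Delta_t^\nu$. By the choice of $x_t$, the weighted average of the $\rho_t^\nu$ is $-\kappa\bar\Delta_t$. With $H_t=\|g_t\|^2+D^2$, we also have $(\rho_t^\nu)^2\le2H_t\Delta_t^\nu$, since $\kappa\le1$. Therefore
$$\log Z_{T+1}\le\log|\mathcal M|+\eta\sum_t(\eta H_t-\kappa)\bar\Delta_t ,$$
$$\log Z_{T+1}\ge\log w_{T+1}^\nu\ge\eta\sum_t\Big(\langle g_t,x_t-x_t^\nu\rangle-(\kappa+\eta H_t)\Delta_t^\nu\Big).$$
Put $\tau_t=\bar\Delta_t+\Delta_t^\nu$, which is predictable and at most $2D^2$. The two bounds give
$$\sum_t\langle g_t,x_t-x_t^\nu\rangle-2\kappa\sum_t\Delta_t^\nu\le\frac{\log|\mathcal M|}\eta+\sum_t\tau_t(\eta H_t-\kappa).$$
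In both models $\|\nabla f_t(x_t)\|\le G+\alpha D$. By Lemma 2, $\sum_t\tau_tH_t\le C\sum_t\tau_t+Ch$ with probability at least $1-e^{-h}$. Finally, $C\eta\le\kappa$ for large $T$. $\square$

### B.3 A Regret Bound for Every Curvature

**Lemma 6.** *For large $T$, each deterministic $\mu\in[\ell^{-1/6},2\alpha]$ and each $h>0$, with probability at least $1-2e^{-h}$,*
$$R_T\le\frac{V\ell}{2\mu}-\frac{\alpha-\mu}2S_T+M_T+C\ell^{1/3}\log\ell+C\ell^{-1/6}h .\tag{2}$$

*Proof.* Choose $\nu\in\mathcal M\cap[\mu-2/\ell,\mu-1/\ell]$. For large $T$ this is possible, and $\nu\ge\ell^{-1/6}/2\ge4\kappa$.

Put $\iota=0$ in the Lipschitz model and $\iota=\alpha$ in the regularized model. Apply Lemma 4 with $p=(1-\iota/\nu)x^\star$. Since $\iota\|x^\star\|\le\alpha D$, we have $\nu\|x_1-p\|^2\le C/\nu$. Moreover $g_t-\nu(x_t-p)=q_t+\xi_t$, where
$$q_t=\nabla f_t(x_t)-\iota x_t+(\iota-\nu)(x_t-x^\star),\qquad\|q_t\|^2\le G^2+C\|x_t-x^\star\| .$$
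Splitting at $t=\ell^2$ shows that
$$\sum_t\frac{\|x_t-x^\star\|}t\le D(1+2\log\ell)+\sum_{t>\ell^2}\Big(\frac{\|x_t-x^\star\|^2}{\ell^2}+\frac{\ell^2}{t^2}\Big)\le C\log\ell+\frac{S_T}{\ell^2}.$$
Apply Lemma 2 with $\tau_t=1/(n+t-1)\le1/t$ and $\bar\tau=1/n$, noting that $\sum_t\tau_t^2\le2/n$. With probability at least $1-e^{-h}$,
$$\sum_t\frac{\|q_t+\xi_t\|^2}{n+t-1}\le V\ell+C\log\ell+\frac{CS_T}{\ell^2}+\frac{Ch}n .$$

Now add Lemmas 4 and 5. The terms in $\Delta_t^\nu$ can be dropped because $2\kappa\le\nu/2$. This leaves
$$\sum_t\langle g_t,x_t-x^\star\rangle\le\frac{V\ell}{2\nu}+\Big(\frac\nu2+C\ell^{-11/6}\Big)S_T+C\ell^{1/3}\log\ell+C\ell^{-1/6}h .$$
By the choice of $\nu$, the coefficient of $S_T$ is at most $\mu/2$, and $V\ell/(2\nu)\le V\ell/(2\mu)+C\ell^{1/3}$. Strong convexity gives $R_T\le\sum_t\langle g_t,x_t-x^\star\rangle+M_T-\frac\alpha2S_T$, and (2) follows. $\square$

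### B.4 Proof of Part (a)

Let $L_1=L-\log(1-1/\ell)$, so that $L_1\le L+2/\ell$. On $(0,\alpha)$, the function
$$\mu\mapsto\frac{V\ell}{2\mu}+\frac{\sigma^2L_1}{\alpha-\mu}\tag{3}$$
has minimum $\Psi_T(\sqrt{2L_1})$, attained at $\mu_*=\alpha\sqrt{V\ell}/(\sqrt{V\ell}+\sigma\sqrt{2L_1})$.

Take $\mu=\max\{\mu_*,\ell^{-1/6}\}$. Replacing $\mu_*$ by $\mu$ does not increase the first term of (3), and increases the second by at most $C\ell^{-1/6}L_1$.

Apply Lemma 6 with $h=L+\log(2\ell)$, which fails with probability at most $\delta/\ell$. By Lemma 1,
$$M_T-\frac{\alpha-\mu}2S_T\le\frac{\sigma^2L_1}{\alpha-\mu}$$
except with probability $\delta(1-1/\ell)$. Since $\Psi_T(\sqrt{2L_1})\le\Psi_T(\sqrt{2L})+C$, part (a) follows. $\square$

### B.5 Proof of Part (b)

Let $\epsilon=\ell^{-1/3}$ and $s_0=V\ell/\alpha^2$. For $\mu=\alpha(1\pm\epsilon)$,
$$\frac{V\ell}{2\mu}-\frac{\alpha-\mu}2S_T\le\frac{V\ell}{2\alpha}\pm\frac{\alpha\epsilon}2(S_T-s_0)+C\epsilon^2\ell .$$
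Apply Lemma 6 to both values with $h=\log\ell$, and write $M_T=\sigma W(S_T)$ by Lemma 3. With probability at least $1-4/\ell$,
$$R_T\le\frac{V\ell}{2\alpha}+\sigma W(s_0)+\sup_{s\ge0}\Big\{\sigma\big(W(s)-W(s_0)\big)-\frac{\alpha\epsilon}2|s-s_0|\Big\}+C\ell^{1/3}\log\ell .$$
A standard Brownian motion $B$ satisfies $\mathbb P(\sup_s(\sigma B_s-\gamma s)>a)=e^{-2\gamma a/\sigma^2}$ for $\gamma,a>0$. Apply this forward and backward from the deterministic time $s_0$. The supremum above is then at most $\sigma^2\log\ell/(\alpha\epsilon)$, except with probability $2/\ell$.

Thus, with probability at least $1-6/\ell$,
$$R_T\le\frac{V\ell}{2\alpha}+\frac{\sigma\sqrt{V\ell}}\alpha\Big(\frac{W(s_0)}{\sqrt{s_0}}+C\ell^{-1/6}\log\ell\Big).$$
The variable $W(s_0)/\sqrt{s_0}$ is standard normal. Since $\Psi_T(z)\ge\frac{V\ell}{2\alpha}+\frac{\sigma\sqrt{V\ell}}\alpha z$ and $\Phi$ is Lipschitz, part (b) follows. $\square$

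## Appendix C. Proof of Theorem 2

Dividing the losses and the feedback by $\alpha$ replaces $(\alpha,G,\sigma)$ by $(1,G/\alpha,\sigma/\alpha)$. It divides both $R_T$ and $\Psi_T$ by $\alpha$. So assume $\alpha=1$, and fix a learner.

We draw the losses at random, independently of the noise and of the learner's seed. By averaging, a lower bound on a probability under this mixture also holds for some deterministic loss sequence.

### C.1 The Construction

Fix $r_0\in(0,G/(2\sqrt d))$ so small that $[-r_0,r_0]^d$ has diameter at most $D$ and, in the regularized model, lies in $\mathcal K$. The construction has two parameters, $r\in(0,r_0]$ and $\mu\in[0,1]$. Put
$$J=[-r,r]^d,\qquad b=G/\sqrt d-2r,\qquad\lambda=1-\mu,\qquad v=V/d .$$
In the Lipschitz model take $\mathcal K=J$.

**An exponential family.** Let $\psi(\beta)=\log\cosh(b\beta)+\sigma^2\beta^2/2$. Its derivative $\psi'(\beta)=b\tanh(b\beta)+\sigma^2\beta$ is an increasing bijection of $\mathbb R$, and $\sigma^2|\beta|\le|\psi'(\beta)|$.

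Given $m\in\mathbb R^d$, put $\beta_i=(\psi')^{-1}(m_i)$. Let $\zeta$ have independent coordinates
$$\zeta_i=\sigma^2\beta_i\pm b\quad\text{with probability}\quad\frac{e^{\pm b\beta_i}}{2\cosh(b\beta_i)} .$$
Then $\mathbb E\zeta=m$ and $|\zeta_i|\le|m_i|+b$. By Hoeffding's lemma, $\zeta-m$ is $b$-sub-Gaussian.

Let $p_m$ be the density of $\zeta+\omega$, where $\omega\sim\mathcal N(0,\sigma^2I_d)$ is independent of $\zeta$. The $\mathcal N(0,\sigma^2)$ density $\phi$ satisfies
$$e^{\beta y}\phi(y\mp b)=e^{\pm b\beta+\sigma^2\beta^2/2}\,\phi(y\mp b-\sigma^2\beta).$$
Therefore
$$p_m(y)=p_0(y)\exp\Big(\sum_i\big(\beta_iy_i-\psi(\beta_i)\big)\Big).\tag{4}$$

**The losses.** Draw $u$ uniformly from $J$ and put $m=\mu u$. Given $u$, draw independent copies $\zeta_1,\dots,\zeta_T$ of $\zeta$. Set
$$c_t=\lambda u+\zeta_t,\qquad f_t(x)=\tfrac12\|x-c_t\|^2 .$$
Each coordinate of $c_t$ has absolute value at most $r+b$. So $\|c_t\|\le G$, and $\|x-c_t\|\le G$ for $x\in J$. The losses are therefore admissible in either model. Note also that $c_t-u=\zeta_t-m$.

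**The tilted games.** In this appendix, define
$$\tilde x_t=\Pi_J(x_t),\qquad a_t=u-\tilde x_t,\qquad S_t=\sum_{j\le t}\|a_j\|^2,\qquad N=\sum_t\langle a_t,\zeta_t-m\rangle .$$
Let $\omega_t$ be independent $\mathcal N(0,\sigma^2I_d)$ vectors, independent of the seed, $u$ and the $\zeta_t$. For $s\in[0,\infty]$, let $\mathbb P^s$ be the law of $(\text{seed},u,\zeta_{1:T},\xi_{1:T})$ when the noise is
$$\xi_t=k_t-\omega_t,\qquad k_t=\lambda a_t\mathbf 1\{S_t<s\}.$$
The true game is $\mathbb P^0$. We use the filtration generated by the seed, $u$, $\zeta_{1:t}$ and $\xi_{1:t}$. The quantities $x_t$, $a_t$, $S_t$ and $k_t$ are predictable for it.

**Two basic bounds.** We have
$$f_t(x_t)-f_t(u)=\tfrac12\|u-x_t\|^2+\langle u-x_t,\zeta_t-m\rangle,\qquad\|u-x_t\|^2\ge\|a_t\|^2+\|\tilde x_t-x_t\|^2 .$$
Also $R_T\ge\sum_t(f_t(x_t)-f_t(u))$. Apply Lemma 1 to the vectors $x_t-\tilde x_t$ with $\gamma=1$, and separately to the vectors $-a_t$ with any $\gamma>0$. Under every $\mathbb P^s$, each of the following holds with probability at least $1-e^{-h}$:
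$$R_T\ge\tfrac12S_T+N-b^2h,\tag{5}$$
$$N\ge-\tfrac\gamma2S_T-b^2h/\gamma.\tag{6}$$

**What the learner sees.** Under $\mathbb P^\infty$,
$$g_t=x_t-\lambda\tilde x_t-y_t,\qquad y_t:=\zeta_t+\omega_t.\tag{7}$$
So $x_t$ is a function of the seed and $y_1,\dots,y_{t-1}$, and this function does not depend on $u$. Given $u$, the $y_t$ are independent with density $p_m$, and $y_t-m$ is $\sqrt v$-sub-Gaussian.

### C.2 A Coding Bound

**Lemma 7.** *Fix $\mu_0>0$. Let $r=1/\ell$ and $\mu\in[\mu_0,1]$, and put $Y=\sum_t\langle a_t,y_t-m\rangle$. For large $T$, with $\mathbb P^\infty$-probability at least $1-C/\ell$,*
$$\frac\mu2S_T+Y\ge\frac{V\ell}{2\mu}-C\log\ell-\frac{CS_T}\ell.\tag{8}$$
*For $h\ge1$, with $\mathbb P^\infty$-probability at least $1-C/\ell-e^{-h}$,*
$$S_T\ge V\ell/\mu^2-Ch\sqrt\ell.\tag{9}$$
*Here $C$ may depend on $\mu_0$.*

*Proof.* Define
$$\Lambda=\sum_t\log\frac{p_m(y_t)}{p_{\mu\tilde x_t}(y_t)},\qquad E=\Big\{\Big\|\frac1T\sum_ty_t-\mu u\Big\|_\infty\le\frac\ell{\sqrt T}\Big\}.$$

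*Lower bound on $\Lambda$.* By Chebyshev's inequality, $E$ fails with probability at most $V/\ell^2$. Fix the seed. By (7), the product $\prod_tp_{\mu\tilde x_t}(y_t)$ is a probability density in $y_{1:T}$ that does not depend on $u$. For fixed $y_{1:T}$, the set of $u$ for which $E$ holds has prior probability at most $(\ell/(\mu r\sqrt T))^d$. By Fubini's theorem,
$$\mathbb E^\infty[e^{-\Lambda}\mathbf 1_E]\le(\ell^2/\mu)^d\,T^{-d/2}.$$
Markov's inequality now gives, with probability at least $1-C/\ell$,
$$\Lambda\ge\tfrac d2\ell-C\log\ell.\tag{10}$$

*Upper bound on $\Lambda$.* Let $\beta$ and $\hat\beta_t$ be the natural parameters of $m$ and $\mu\tilde x_t$. Their coordinates lie in $[-r/\sigma^2,r/\sigma^2]$. On this interval,
$$v-C/\ell\le\psi''(\cdot)=\sigma^2+b^2\operatorname{sech}^2(b\,\cdot)\le v .$$
By (4) and Taylor's theorem,
$$\log\frac{p_m(y_t)}{p_{\mu\tilde x_t}(y_t)}\le\langle\beta-\hat\beta_t,y_t-m\rangle+\frac v2\|\beta-\hat\beta_t\|^2 .$$
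The mean value theorem in each coordinate gives $\beta-\hat\beta_t=\frac\mu v(a_t+e_t)$, where $e_t$ is predictable and $\|e_t\|\le C\|a_t\|/\ell$. Hence
$$\frac v\mu\Lambda\le Y+\frac\mu2S_T+\frac{CS_T}\ell+\sum_t\langle e_t,y_t-m\rangle .$$
By Lemma 1 with $\gamma=1$, the last sum is at most $CS_T/\ell^2+v\log\ell$, except with probability $1/\ell$. Together with (10) and $vd=V$, this proves (8).

Finally, Lemma 1 gives $Y\le S_T/(2\sqrt\ell)+vh\sqrt\ell$ with probability at least $1-e^{-h}$. Substituting in (8) gives $(1+C/\sqrt\ell)S_T\ge V\ell/\mu^2-Ch\sqrt\ell$, which implies (9). $\square$

### C.3 A Stopped Change of Measure

**Lemma 8.** *Let $r\in(0,r_0]$, $\mu\in[0,1]$, $s\ge1$ and $z>0$. Suppose that $\lambda\sqrt s\le\sigma z$ and $\mathbb P^\infty(S_T\ge s)\ge1/2$. Then*
$$\mathbb P^0\big(R_T\ge s/2-C\sqrt s\,\big)>e^{-(z+3)^2/2}.$$

*Proof.* Run the games $\mathbb P^s$ and $\mathbb P^\infty$ with the same seed, $u$, $\zeta_t$ and $\omega_t$. Their actions agree up to and including the first round in which $S_t\ge s$. Hence $\mathbb P^s(S_T\ge s)\ge1/2$.

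Use (5) and (6) with $h=3$ and $\gamma=s^{-1/2}$. Outside an event of $\mathbb P^s$-probability at most $2e^{-3}<1/10$, the inequality $S_T\ge s$ implies
$$R_T\ge\tfrac12(1-s^{-1/2})s-3b^2(1+\sqrt s)\ge s/2-C\sqrt s .$$

The Gaussian likelihood ratio is
$$\log\frac{d\mathbb P^s}{d\mathbb P^0}=\sum_t\frac{\|k_t\|^2}{2\sigma^2}+\sum_t\frac{\langle k_t,\xi_t-k_t\rangle}{\sigma^2}.$$
By construction $\sum_t\|k_t\|^2\le\lambda^2s\le\sigma^2z^2$. So the first sum is at most $z^2/2$. Under $\mathbb P^s$, the second sum has mean zero and variance at most $z^2$. It therefore exceeds $3z$ with probability at most $1/9$.

Since $\frac12-\frac1{10}-\frac19>\frac14$, there is an event of $\mathbb P^s$-probability above $1/4$ on which the regret bound holds and the log-likelihood ratio is at most $z^2/2+3z$. Its $\mathbb P^0$-probability is at least $\frac14e^{-z^2/2-3z}>e^{-(z+3)^2/2}$. $\square$

### C.4 Proof of Part (a)

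Take $r=1/\ell$ and $\mu=1$. Then all the laws $\mathbb P^s$ coincide, and $\xi_t=-\omega_t$. By Lemma 3, $Y=N-\sigma W(S_T)$.

Use (5), (6), (8) and (9) with $h=\log\ell$ and $\gamma=\ell^{-1/2}$. With probability $1-o(1)$, uniformly over learners,
$$R_T\ge\tfrac12V\ell+\sigma W(S_T)-C\log\ell-CS_T/\ell,\tag{11}$$
$$R_T\ge\tfrac12(1-\ell^{-1/2})S_T-C\sqrt\ell\log\ell,\qquad S_T\ge V\ell-\ell^{3/4}.\tag{12}$$
Since $3/8<2/5$, Brownian scaling also gives, with probability $1-o(1)$,
$$\sup_{|s-V\ell|\le\ell^{3/4}}|W(s)-W(V\ell)|\le\ell^{2/5}.$$

Work on these events. If $S_T>V\ell+\ell^{3/4}$, then (12) gives $R_T\ge V\ell/2+\ell^{3/4}/4>\Psi_T(z)$ for large $T$. Otherwise $|S_T-V\ell|\le\ell^{3/4}$, and (11) gives
$$R_T\ge V\ell/2+\sigma W(V\ell)-C\ell^{2/5}.$$
In both cases, $R_T>\Psi_T(z)$ whenever $\sigma W(V\ell)>\sigma z\sqrt{V\ell}+\sigma^2z^2/2+C\ell^{2/5}$. This event has probability $1-\Phi(z)-o(1)$. $\square$

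### C.5 Proof of Part (b)

Take
$$z=\sqrt{2L}-3>0,\qquad r=1/\ell,\qquad\mu=\frac{\sqrt{V\ell}}{\sqrt{V\ell}+\sigma z}.$$
Since $L\le A\ell$, the value $\mu$ is bounded below by a positive constant depending on $A$. Moreover $V\ell/\mu^2=2\Psi_T(z)$ and $\lambda\sqrt{2\Psi_T(z)}=\sigma z$.

By (9) with $h=1$, the hypotheses of Lemma 8 hold for large $T$ with $s=2\Psi_T(z)-C\sqrt\ell$. Thus $R_T\ge\Psi_T(z)-C\sqrt\ell$ with $\mathbb P^0$-probability greater than $e^{-L}=\delta$. Finally, $\Psi_T(z)\ge\Psi_T(\sqrt{2L})-C\sqrt\ell$. $\square$

### C.6 Proof of Part (c)

Take $r=r_0$ and $\mu=0$. Then $m=0$, and by (7) the actions are independent of $u$ under $\mathbb P^\infty$.

Let $\bar x$ be the average of the $\tilde x_t$, so that $S_T\ge T\|u-\bar x\|^2$. With probability at least $1/2$, the first coordinates of $u$ and $\bar x$ differ by at least $r_0/2$. Hence $\mathbb P^\infty(S_T\ge Tr_0^2/4)\ge1/2$.

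Put $z=\sqrt{2L}-3$ and $s=\sigma^2z^2$. If $\ell\le L\le Tr_0^2/(8\sigma^2)$ and $T$ is large, then $1\le s\le Tr_0^2/4$. Lemma 8 applies, and $s/2-C\sqrt s\ge\sigma^2L-C\sqrt L$. $\square$

## Appendix D. Proof of Theorem 3

Rescale so that $\alpha=1$. Let $f_t(x)=\frac12(x-c_t)^2$, with $c_t=r$ for $t\le T/2$ and $c_t=-r$ afterwards. These losses are admissible in both models. Put $y_t=c_t-\xi_t$, and let bars denote running means. OGD reads
$$x_{t+1}=\Pi_{\mathcal K}\big((1-1/t)x_t+y_t/t\big).$$

Let $t_0=\lceil T^{1/4}\rceil$. With probability $1-o(1)$, $|\bar\xi_t|\le r$ for all $t\ge t_0$, and then $\bar y_t\in\mathcal K$ for these $t$. On this event, nonexpansiveness of the projection gives
$$|x_{t+1}-\bar y_t|\le\frac{t-1}t|x_t-\bar y_{t-1}|\qquad(t>t_0).$$
So $|x_{t+1}-\bar y_t|\le4rt_0/t$ for $t\ge t_0$. The losses are nonnegative, convex and Lipschitz on $\mathcal K$, so
$$\sum_tf_t(x_t)\ge\sum_{t>T/2}\Big(f_t(\bar c_{t-1})-(\bar c_{t-1}+r)\bar\xi_{t-1}\Big)-Ct_0 .$$

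We have $f_t(\bar c_{t-1})=0$ for $2\le t\le T/2$. The recursion for the sample variance therefore gives
$$\min_x\sum_tf_t(x)=\sum_{t\ge2}\frac{t-1}tf_t(\bar c_{t-1})\le\sum_{t>T/2}f_t(\bar c_{t-1}),$$
and the minimizer $0$ lies in $\mathcal K$. Consequently
$$R_T\ge X-Ct_0,\qquad X=-\sum_{t>T/2}(\bar c_{t-1}+r)\bar\xi_{t-1}.$$
The variable $X$ is a centered Gaussian. Since $\bar c_{t-1}\ge0$, each $\xi_j$ with $j\le T/2$ has a coefficient of magnitude at least $r/2$ in $X$. So $\operatorname{Var}X\ge\sigma^2r^2T/8$, and
$$\mathbb P\big(R_T\ge\sigma r\sqrt T/3\big)\ge1-\Phi(\sqrt8/3)-o(1)>0.15$$
for large $T$. $\square$

## Appendix E. Proof of Corollary 1

Take $c$ as in Theorem 2(c). Every subsequence of $(\delta_T)$ has a further subsequence of one of the three types below, so it suffices to treat each type.

*Case 1: $\delta_T\to\delta\in(0,1)$.* For every $\epsilon>0$, Theorems 1(b) and 2(a) give
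$$\Psi_T(z_\delta-\epsilon)\le\mathcal Q_T(\delta_T)\le\Psi_T(z_\delta+\epsilon)$$
for large $T$. This is the claim.

In the other two cases $L\to\infty$, so $z_{\delta_T}=(1+o(1))\sqrt{2L}$. Theorem 1(a) gives
$$\sqrt{2\alpha\mathcal Q_T}\le\sqrt{V\ell}+\sigma\sqrt{2L}+C\,\frac{\ell^{1/3}\log\ell+\ell^{-1/6}L}{\sqrt\ell+\sqrt L}=\sqrt{V\ell}+\sigma\sqrt{2L}+o(\sqrt L).$$
It remains to match this from below.

*Case 2: $L\to\infty$ and $L/\ell$ is bounded.* Theorem 2(b) gives $\sqrt{2\alpha\mathcal Q_T}\ge\sqrt{V\ell}+\sigma\sqrt{2L}-C$.

*Case 3: $L/\ell\to\infty$.* Theorem 2(c) gives $\sqrt{2\alpha\mathcal Q_T}\ge\sigma\sqrt{2L}-C$, and $\sqrt{V\ell}=o(\sqrt L)$.

In Cases 2 and 3, the upper bound uses only Assumption 3, while the lower bound uses Gaussian noise. The formula therefore holds for both noise classes. All the upper bounds used are those of Algorithm 1. $\square$
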